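\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Code}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A universal bound for large unitary space time codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\eps>0$ there is a constant $C$ such that any set of at least $C^n$ unitary matrices of size $n$ contains two elements whose difference has its $k$-th smallest singular value at most $2\sin(\pi k/2n)+\eps$, for all $k$ at once. It follows that, when the rate $R$ satisfies $R\to\infty$ and $R/n\to0$, random codes are asymptotically optimal for all monotone equicontinuous diversity functions. The analogous bound for Grassmann codes is given by Wachter's law. We also prove that, up to an arbitrarily small tolerance, a constraint on the distribution of the singular values allows either $e^{O(n)}$ or $e^{\Omega(n^2)}$ unitary codewords, and no intermediate growth.
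\end{abstract}

\section{Introduction}

When the fading of a multiple antenna channel is unknown, information is carried by subspaces \cite{HM} or, in differential modulation, by unitary matrices \cite{HS}. A unitary code for $n$ antennas is a finite set $\Code\subset\U_n(\C)$, and its rate is $R=\frac1n\log_2|\Code|$. The probability of confusing two codewords $x$ and $y$ is governed by the singular values $\sigma_1\le\dots\le\sigma_n$ of $x-y$. The usual design criteria are the minima, over pairs of distinct codewords, of the functions
$$d_\Sigma=\frac12\Big(\frac1n\sum_k\sigma_k^2\Big)^{\frac12},\qquad
d_\Pi=\frac12\prod_k\sigma_k^{\frac1n},\qquad
d_\gamma=\prod_k(1+\gamma\sigma_k^2)^{\frac1{2n}}.$$
The first two give the diversity sum and the diversity product. The third comes from the Chernoff bound, with $\gamma>0$ depending on the signal to noise ratio \cite{HR2}. One would like to know the best value of each criterion at a given rate, and whether one code can be best for all of them.

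Upper bounds have been derived from spherical codes by Liang and Xia \cite{LX} and from volumes of balls by Han and Rosenthal \cite{HR1}; see \cite{WPCT,PWTH} for large dimensions and \cite{Ba,BBL} for Grassmann codes. These bounds concern a distance. Creignou and Diet \cite{CD} brought Delsarte's linear programming method to $\U_n(\C)$ and used it to bound the diversity product directly. They observed a large gap between their bounds for $d_\Sigma$ and $d_\Pi$, and they proposed to treat more general diversity functions. For large $n$, neither the bounds on the diversity sum nor the closed formulas of \cite{CD} exclude codes of rate $o(n)$ in which all singular values of all differences are close to the ideal value $\sqrt2$.

We give a bound for all monotone diversity functions simultaneously. If $R$ exceeds a constant depending only on $\eps$, then the code contains two distinct words such that
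\begin{equation}\label{MAIN}
\sigma_k(x-y)\le 2\sin\frac{\pi k}{2n}+\eps\qquad\text{for all }k=1,\dots,n.
\end{equation}
For comparison, the direct pigeonhole argument needs $e^{\Omega(n^2)}$ codewords to produce a fixed proportion of small singular values. The numbers $2\sin(\pi k/2n)$ are asymptotically the singular values of the difference of two Haar random matrices. So \eqref{MAIN} determines the asymptotic optimum of every monotone equicontinuous criterion, including $d_\gamma$ for each fixed $\gamma$, in the range $1\ll R\ll n$, and a random code attains all these optima together. This is an asymptotic counterpart of the universal optimality of Cohn and Kumar \cite{CK}. The function $d_\Pi$ is not equicontinuous, and for it we obtain only the upper bound. We prove the corresponding result for Grassmann codes, and a dichotomy for unitary codes under constraints that need not be monotone. The closest analogue we know of the latter is the generalized Plotkin bound for finite alphabets \cite{WBBJ}.

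Section 2 shows that a large enough set of bounded matrices contains a pair whose sum behaves like that of two free copies of one random matrix. Approximations by free models are known for Gaussian matrices and for sums of independent matrices \cite{BBH,BH}; here only the cardinality is assumed. In Section 3 we prove a positivity property of the free models that arise from subspaces. It takes the place of the positivity of zonal functions in \cite{CD}. The bounds are stated and proved in Section 4, and Section 5 gives explicit values.

\section{Free approximation in large sets of matrices}

We write $\|\cdot\|$ for the Euclidean norm of matrices and $\tau=\frac1T\Tr$ for the normalized trace on $M_T(\C)$. A contraction is a matrix of operator norm at most $1$. The Cauchy transform of a measure $\rho$ is $g_\rho(\lambda)=\int(\lambda-t)^{-1}d\rho(t)$. The Wasserstein distance $W(\rho,\rho')$ is the supremum of $\int f\,d(\rho-\rho')$ over $1$-Lipschitz functions $f$; on a compact interval it metrizes weak convergence. For Hermitian contractions $S,S'$ we denote by $\rho_{S,S'}$ the eigenvalue distribution of $S+S'$, a probability measure on $[-2,2]$.

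Let $\nu$ be a finitely supported probability measure on the Hermitian contractions of size $T$. In a $C^*$-algebra with a tracial state $\varphi$, take two freely independent partitions of unity into projections, $(e_S)$ and $(e'_S)$, with $\varphi(e_S)=\varphi(e_S')=\nu(S)$. Put
$$\mathbf S=\sum_S S\otimes e_S,\qquad \mathbf S'=\sum_S S\otimes e'_S.$$
The \emph{free law} $\rho_\nu$ is the distribution of $\mathbf S+\mathbf S'$ under $\tau\otimes\varphi$.

The elements $\mathbf S,\mathbf S'$ are free with amalgamation over $M_T(\C)$ for the expectation $\mathcal E=\mathrm{id}\otimes\varphi$. We use the subordination theorem in the form of \cite[Theorem 2.2]{BMS}: there is a unique pair $\omega_1,\omega_2$ of analytic self-maps of $\{z\in M_T(\C):\im z>0\}$ such that $\im\omega_i(z)\ge\im z$ and
$$\mathcal E(\omega_1-\mathbf S)^{-1}=\mathcal E(\omega_2-\mathbf S')^{-1}
=\mathcal E(z-\mathbf S-\mathbf S')^{-1}=(\omega_1+\omega_2-z)^{-1}.$$
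Here and below the inverse is taken before the expectation. By symmetry and uniqueness, $\omega_1=\omega_2$. For scalar $\lambda$ define
$$G_\nu(\lambda)=\mathcal E(\lambda-\mathbf S-\mathbf S')^{-1},\qquad
\omega_\nu(\lambda)=\tfrac12\big(\lambda+G_\nu(\lambda)^{-1}\big).$$
Then $\tau G_\nu=g_{\rho_\nu}$, and for $\im\lambda>0$ we have $\im\omega_\nu(\lambda)\ge\im\lambda$ and
\begin{equation}\label{SUB}
\sum_S\nu(S)\,(\omega_\nu(\lambda)-S)^{-1}=G_\nu(\lambda)=(2\omega_\nu(\lambda)-\lambda)^{-1}.
\end{equation}
For real $\lambda>2$ the definition gives $\lambda-1\le\omega_\nu(\lambda)\le\lambda+1$, and \eqref{SUB} remains true by continuity.

\begin{theorem}\label{FREE}
For every $\eps>0$ there is $C$ with the following property. For every $T$, every finite set $\Code$ of at least $C^T$ Hermitian contractions of size $T$ contains two distinct elements $S,S'$ such that $W(\rho_{S,S'},\rho_\nu)\le\eps$ for some probability measure $\nu$ on $\Code$.
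\end{theorem}

We shall pick a random element of $\Code$, reveal a bounded number of Gaussian vectors whose covariance depends on it, and pick a second element from the posterior distribution. Removing correlations by conditioning on a few observations is a known principle \cite{Mo,RT,El}. The next lemma says that, after a few observations, a new one is nearly Gaussian. Its proof combines the rotation argument of Kac and Bernstein (see \cite{GN} for its use in information theory) with the Hermite expansion of a score function, as in \cite{Br}.

\begin{lemma}\label{SCORE}
Let $x$ be a random variable with finitely many values, and let $B(x)$ be a real symmetric matrix of size $d$ with $2I\le B(x)\le3I$. Given $x$, let $c_1,c_2,\dots$ and $s$ be independent centered Gaussian vectors, with covariance $B(x)-I$ for the $c_i$ and $B(x)$ for $s$. Let $\F_q$ be the $\sigma$-field generated by $c_1,\dots,c_q$, and put
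$$m_q(s)=\E[B(x)^{-1}s\mid\F_q,s],\qquad \bar B_q=\E[B(x)\mid\F_q].$$
For every integer $L\ge1$ there is $q\in\{1,\dots,L\}$ such that
$$\E\,|m_q(s)-\bar B_q^{-1}s|^2\le 700\,d/L.$$
\end{lemma}

Note that $-m_q(\cdot)$ is the logarithmic gradient of the density of $s$ given $\F_q$.

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$ norm of random vectors and put $e=\sqrt{d/L}$. The sequence $(m_q(s))_{q\ge0}$ is a martingale, and $\|m_q(s)\|_2^2\le\E\Tr B(x)^{-1}\le d$. Hence there is $q\in\{0,\dots,L-1\}$ with
\begin{equation}\label{MART}
\|m_{q+1}(s)-m_q(s)\|_2\le e.
\end{equation}
We prove the assertion for $q+1$.

Let $z$ be an independent standard Gaussian vector, $s_1=s$ and $s_2=c_{q+1}+z$. Given $x$ and $\F_q$, the vectors $s_1,s_2$ are independent Gaussians with covariance $B(x)$. Let $\mathcal G$ be generated by $\F_q,s_1,s_2$. It lies between $\sigma(\F_q,s)$ and $\sigma(\F_{q+1},s,z)$, so \eqref{MART} gives
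$$\big\|\E[B(x)^{-1}v\mid\mathcal G]-m_q(v)\big\|_2\le e$$
for $v=s_1$. An orthogonal transformation of the pair $(s_1,s_2)$ changes neither $\mathcal G$ nor the joint law with $(x,c_1,\dots,c_q)$. So the inequality also holds for $v=s_2$ and for $v=s_+=(s_1+s_2)/\sqrt2$. Since conditional expectation is linear,
$$\big\|m_q(s_+)-\big(m_q(s_1)+m_q(s_2)\big)/\sqrt2\,\big\|_2\le(1+\sqrt2)\,e.$$
Given $x$ and $\F_q$, expand $m_q=\sum_{k\ge0}m^{(k)}$ into Hermite components for the Gaussian measure of covariance $B(x)$. Conditioning further on $s_+$ turns the vector in the last display into $\sum_k(1-2^{(1-k)/2})\,m^{(k)}(s_+)$. For $k\ne1$ the coefficient has absolute value at least $1-1/\sqrt2$. Writing $m^{(1)}(v)=Av$, where the matrix $A$ depends on $x$ and $\F_q$, we get
\begin{equation}\label{LIN}
\|m_q(s)-As\|_2\le 9e.
\end{equation}

The matrix $A$ can be estimated from $c_{q+1}$. Indeed
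$$\hat A=\E_z\big[m_q(c_{q+1}+z)\,z^{\mathsf T}\big]$$
is $\F_{q+1}$-measurable, and $\hat A-A=\E_z[(m_q(s_2)-As_2)z^{\mathsf T}]$. Bessel's inequality and \eqref{LIN} give $\E\|\hat A-A\|^2\le81e^2$. Given $x$ and $\F_{q+1}$, the covariance of $s$ is at most $3I$, so $\|(\hat A-A)s\|_2\le9\sqrt3\,e$. Together with \eqref{MART} and \eqref{LIN} this yields
$$\|m_{q+1}(s)-\hat As\|_2^2\le(10+9\sqrt3)^2e^2\le700\,e^2.$$
Finally $\E[m_{q+1}(s)s^{\mathsf T}\mid\F_{q+1}]=I$ and $\E[ss^{\mathsf T}\mid\F_{q+1}]=\bar B_{q+1}$. So, among $\F_{q+1}$-measurable matrices $\hat A$, the left hand side is smallest for $\bar B_{q+1}^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FREE}]
A probability measure on $[-2,2]$ is determined by its Cauchy transform on $[20,21]$. By compactness there are $\lambda_1,\dots,\lambda_J\in[20,21]$ and $\delta>0$ such that, for any two such measures,
\begin{equation}\label{COMP}
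\sum_j|g_\rho(\lambda_j)-g_{\rho'}(\lambda_j)|\le\delta\quad\Longrightarrow\quad W(\rho,\rho')\le\eps.
\end{equation}
Let $L$ be an integer to be chosen later. All implied constants below are absolute.

\medskip\noindent\emph{Step 1: a potential.} On the convex set of Hermitian matrices $\omega$ with $\lambda_j-1\le\omega\le\lambda_j+1$, consider
$$\Phi_j(\nu,\omega)=2\sum_S\nu(S)\log\det(\omega-S)-\log\det(2\omega-\lambda_j).$$
Both $\omega-S$ and $2\omega-\lambda_j$ have their spectrum in $[18,23]$. Thus $0\le\Phi_j\le4T$, and the second derivative of $\Phi_j$ in a Hermitian direction $Y$ is at least $(4/23^2-2/18^2)\|Y\|^2\ge\|Y\|^2/1000$. By \eqref{SUB} the gradient vanishes at $\omega_\nu(\lambda_j)$. Put
$$\Omega_\nu=\bigoplus_j\omega_\nu(\lambda_j),\qquad \Psi(\nu)=\sum_j\Phi_j(\nu,\omega_\nu(\lambda_j))\in[0,4JT].$$
If $\nu'$ is a random probability measure with mean $\nu$ then, $\Phi_j$ being affine in its first variable,
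\begin{equation}\label{POT}
\Psi(\nu)=\E\sum_j\Phi_j(\nu',\omega_\nu(\lambda_j))\ge\E\,\Psi(\nu')+\frac1{2000}\,\E\|\Omega_\nu-\Omega_{\nu'}\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: choice of the pair.} Identify $\C^{JT}$ with $\R^d$, $d=2JT$, so that Hermitian matrices become real symmetric matrices. Let
$$B_\nu(S)=46\bigoplus_j(\omega_\nu(\lambda_j)-S)^{-1},$$
which lies between $2I$ and $3I$. Draw $S$ from the uniform measure $\nu_0$ on $\Code$, and make $L$ rounds of observations. In round $i$, apply Lemma \ref{SCORE} with the law $\nu_{i-1}$ and the matrices $B_{\nu_{i-1}}(S)$, and observe $c_1,\dots,c_q$ for the least $q$ that it provides. Let $\nu_i$ be the law of $S$ given the first $i$ rounds. The sequence $(\nu_i)$ is a martingale, so by \eqref{POT} there is a deterministic $i\le L$ with
\begin{equation}\label{STAB}
\E\|\Omega_{\nu_{i-1}}-\Omega_{\nu_i}\|^2=O(d/L).
\end{equation}
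Fix this $i$. Let $\F$ be generated by the first $i$ rounds, and write $\nu=\nu_i$, $B=B_{\nu_{i-1}}$ and $\bar B=\E[B(S)\mid\F]$. Observe one more centered Gaussian vector $s$, of covariance $B(S)$. Then draw $S'$ from the law of $S$ given $(\F,s)$, conditionally independently of $S$.

At most $L^2+1$ vectors have been observed. Given $S$ and the earlier observations, each is a centered Gaussian whose covariance lies between $I$ and $2I$ (for the $c$'s) or between $2I$ and $3I$ (for $s$). Gaussians maximize entropy for a given second moment, so each vector carries at most $d/2$ bits of information on $S$. By Fano's inequality,
\begin{equation}\label{FANO}
\Pr(S'=S)\le\frac{(L^2+1)JT+1}{\log_2|\Code|}.
\end{equation}

\medskip\noindent\emph{Step 3: integration by parts.} Let $f_S$ be the centered Gaussian density of covariance $B(S)$, let $\bar f=\sum_S\nu(S)f_S$, and let $m=-\nabla\log\bar f$. Given $\F$, the triple $(S,S',s)$ has density
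$$\nu(S)\,\nu(S')\,f_S(s)f_{S'}(s)/\bar f(s).$$
Its logarithmic gradient in $s$ is $-(B(S)^{-1}+B(S')^{-1})s+m(s)=-Hs-r$, where
$$H=\frac1{46}\bigoplus_j(\lambda_j-S-S'),\qquad
D=\frac1{46}\bigoplus_j\big(2\omega_{\nu_{i-1}}(\lambda_j)-\lambda_j\big),\qquad r=Ds-m(s).$$
Let $D_\nu$ be defined like $D$, with $\nu$ in place of $\nu_{i-1}$. Equation \eqref{SUB} says that $\E[B_\nu(S)\mid\F]=D_\nu^{-1}$. Inversion is Lipschitz on positive matrices whose spectrum is bounded below, so
\begin{equation}\label{ERR}
\|\bar B-D_\nu^{-1}\|+\|D-\bar B^{-1}\|=O\big(\|\Omega_{\nu_{i-1}}-\Omega_\nu\|\big).
\end{equation}
Lemma \ref{SCORE}, \eqref{STAB} and \eqref{ERR} give $\E|r|^2=O(d/L)$.

The density above is at most $f_S(s)$, and its logarithmic gradient grows at most linearly. We may therefore integrate by parts: for every bounded real matrix $Z$ depending on $(\F,S,S')$,
$$\E\langle Hs+r,Zs\rangle=\E\Tr Z.$$
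Traces in this step are taken on $\R^d$. Let $P_j$ be the projection on the $j$-th block, let $\xi$ be the sign of $g_{\rho_{S,S'}}(\lambda_j)-g_{\rho_\nu}(\lambda_j)$, and take $Z=\xi H^{-1}P_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{IBP}
\E\big[\xi\big(\Tr(H^{-1}P_j)-|P_js|^2\big)\big]=\E\big[\xi\langle r,H^{-1}P_js\rangle\big]=O(d/\sqrt L).
\end{equation}

Put $t=\Tr(B(S)P_j)$. Given $S$ and $\F$, the variable $|P_js|^2$ has mean $t$ and variance $O(T)$. In the same way, if $c_1$ is the first vector of round $i$, the $\F$-measurable variable $|P_jc_1|^2+2T$ approximates $t$ with mean square error $O(T)$. The conditional expectation $\E[t\mid\F]=\Tr(\bar BP_j)$ does at least as well. With \eqref{STAB} and \eqref{ERR} we obtain
$$\E\,\big|\,|P_js|^2-\Tr(D_\nu^{-1}P_j)\big|=O(\sqrt T+d/\sqrt L).$$
Now $\Tr(H^{-1}P_j)=92T\,g_{\rho_{S,S'}}(\lambda_j)$ and $\Tr(D_\nu^{-1}P_j)=92T\,g_{\rho_\nu}(\lambda_j)$. Inserting this in \eqref{IBP} and summing over $j$ gives
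$$\E\sum_j|g_{\rho_{S,S'}}(\lambda_j)-g_{\rho_\nu}(\lambda_j)|=O\big(J^2/\sqrt L+J/\sqrt T\big).$$

Choose $L$ and $T_0$ so that this is at most $\delta/4$ for $T\ge T_0$. Then choose $C$ so that the bound \eqref{FANO} is at most $1/2$. With probability at least $1/4$, we have $S\ne S'$ and \eqref{COMP} applies. For the finitely many $T<T_0$, a large enough $C$ forces two elements $S\ne S'$ at distance at most $\eps$, and the point mass $\nu$ at $S$ works because $\rho_\nu=\rho_{S,S}$.
\end{proof}

\section{The case of unitary and Grassmann codes}

Let $1\le M\le T/2$ and $p=M/T$. We represent an $M$-dimensional subspace of $\C^T$ by the reflection $S$ that equals $1$ on it and $-1$ on its orthogonal complement. Thus $S=S^*$, $S^2=I$ and $\tau S=2p-1$. If two such subspaces have principal angles $\theta_1\le\dots\le\theta_M$, then
\begin{equation}\label{DEC}
\rho_{S,S'}=(1-2p)\,\delta_{-2}+2p\,\mu,\qquad
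\mu=\frac1{2M}\sum_k\big(\delta_{2\cos\theta_k}+\delta_{-2\cos\theta_k}\big).
\end{equation}
A matrix $x\in\U_n(\C)$ is represented by its graph, with $T=2n$, $p=1/2$ and
$$S_x=\begin{pmatrix}0&x^*\\x&0\end{pmatrix}.$$
The principal angles between the graphs of $x$ and $y$ satisfy $\sigma_k(x-y)=2\sin\theta_k$.

Free laws of reflections have the following positivity property.

\begin{proposition}\label{POS}
Let $\nu$ be supported on reflections with $\tau S=2p-1$, and let $\rho=\rho_\nu$. Then for $\im\lambda>0$,
\begin{equation}\label{INEQ}
\re\big[(|\lambda|^2\lambda-4\re\lambda)\,g_\rho(\lambda)\big]+2(1-2p)\re\lambda\ \ge\ 0.
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ have law $\nu$, and write $\omega=\omega_\nu(\lambda)$, $G=G_\nu(\lambda)$ and $g=\tau G$. Put
$$Q=(\omega-S)^{-1},\qquad X=Q-G,\qquad F=G^{-1}=2\omega-\lambda,\qquad\omega'=\lambda-\omega.$$
By \eqref{SUB}, $\E X=0$. The matrices $\Gamma=\im\omega$ and $\Theta=\im F=2\Gamma-\im\lambda$ are positive definite.

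We have $Q^*\Gamma Q=Q\Gamma Q^*=-\im Q$ and $G^*\Theta G=G\Theta G^*=-\im G$. Hence $\E X^*\Gamma X=G^*(\Theta-\Gamma)G$ and $\E X\Gamma X^*=G(\Theta-\Gamma)G^*$. Since $2(\Theta-\Gamma)\le\Theta\le2\Gamma$, it follows that
\begin{equation}\label{W1}
\E X^*\Theta X\le G^*\Theta G,\qquad \E X\Theta X^*\le G\Theta G^*.
\end{equation}

Let $K=\omega^*\omega-1$ and $K'=1-\omega'^*\omega'$. From $SQ=\omega Q-1$ and $S^2=1$ we get $Q^*KQ=\omega Q+Q^*\omega^*-1$. As $\omega'=\omega-F$, this gives
\begin{equation}\label{W2}
\E X^*KX=G^*(F^*\omega+\omega^*F-F^*F-K)G=G^*K'G.
\end{equation}

Consider the non-negative numbers
$$a=\tau(K\Theta^{-1}K\,G\Theta G^*),\qquad a'=\tau(K'\Theta^{-1}K'\,G\Theta G^*),$$
and let $Z=F\Theta^{-1}K'G\Theta$. By \eqref{W2}, $a'=\tau(G^*K'GZ)=\E\,\tau(X^*KXZ)$. This is the inner product of $\Theta^{-1/2}KX\Theta^{1/2}$ and $\Theta^{1/2}XZ\Theta^{-1/2}$ for the form $\E\,\tau(Y_1^*Y_2)$. By \eqref{W1} their squared norms satisfy
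\begin{align*}
\E\,\tau(K\Theta^{-1}K\,X\Theta X^*)&\le a,\\
\E\,\tau(X^*\Theta X\,Z\Theta^{-1}Z^*)&\le\tau(G^*\Theta G\,Z\Theta^{-1}Z^*)=a'.
\end{align*}
Therefore $a'\le\sqrt{aa'}$, that is, $a'\le a$.

It remains to compute
$$a-a'=\re\tau\big((K-K')\Theta^{-1}(K+K')\,G\Theta G^*\big).$$
From $\omega=(\lambda+F)/2$ and $\omega'=(\lambda-F)/2$ we find
$$K-K'=\tfrac12(|\lambda|^2-4+F^*F),\qquad K+K'=\tfrac12(\bar\lambda F+\lambda F^*).$$
Using $G\Theta G^*=G^*\Theta G$ we get $\Theta^{-1}(K+K')\,G\Theta G^*=\frac12(\bar\lambda G^*+\lambda G)$. Thus
\begin{equation}\label{DIFF}
2(a-a')=(|\lambda|^2-4)\re(\lambda g)+\re(\bar\lambda\,\tau F).
\end{equation}
Finally, $Q=S\omega Q-S$ and $QS=Q\omega-1$ imply $\tau Q=\tau(\omega^2Q)-\tau\omega-\tau S$. Taking the expectation and substituting $\omega=(\lambda+F)/2$ gives
$$\tau F=(\lambda^2-4)g+4(1-2p).$$
With \eqref{DIFF}, this shows that $a-a'$ is the left hand side of \eqref{INEQ}.
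\end{proof}

We now recall what happens for random subspaces \cite{Wa,Co}. For $0<p\le1/2$ put $b=4\sqrt{p(1-p)}\le2$, and let $w_p$ be the probability measure with density
$$\frac{\sqrt{b^2-t^2}}{2\pi p\,(4-t^2)},\qquad |t|<b.$$
This is Wachter's law in the variable $\pm2\cos\theta$. For two independent uniform subspaces with $T\to\infty$ and $M/T\to p$, the mean of $\rho_{S,S'}$ converges weakly to $(1-2p)\delta_{-2}+2p\,w_p$. The Cauchy transform of this limit is
\begin{equation}\label{WACH}
\frac{\sqrt{\lambda^2-b^2}-2(1-2p)}{\lambda^2-4}.
\end{equation}
On $(-b,b)$ its boundary values have real part $2(1-2p)/(4-t^2)$, which gives equality in \eqref{INEQ}. A maximum principle turns this remark into a comparison of distribution functions.

\begin{theorem}\label{DOM}
Let $0<p\le1/2$, and let $\mu$ be a symmetric probability measure on $[-2,2]$ such that $\rho=(1-2p)\delta_{-2}+2p\,\mu$ satisfies \eqref{INEQ} whenever $\im\lambda>0$. Then $\mu([-t,t])\le w_p([-t,t])$ for every $t\ge0$.
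\end{theorem}

\begin{proof}
Let $0<\delta<b/2$. Let $\kappa$ be a smooth even probability density, supported in $[-\delta,\delta]$ and non-increasing on $[0,\infty)$. Put $h=\kappa*(\mu-w_p)$ and $\Delta(t)=\int_0^th$. The function $h$ is even with integral zero, so $\Delta$ is odd, smooth and compactly supported.

Fix $t_0\in(0,b-\delta)$ and let $\chi(t)=\frac12(\kappa(t-t_0)-\kappa(t+t_0))$. This function is odd, non-negative for $t>0$, and compactly supported in $(-b,b)$. Hence $\chi(t)/(t(4-t^2))$ is bounded and non-negative. For $\lambda=t+i\eta$ with $|t|\le2$ and $0<\eta\le1/2$, inequality \eqref{INEQ} gives
$$t(4-t^2)\re g_\rho(\lambda)\le2(1-2p)\,t+O(\eta\,|g_\rho(\lambda)|).$$
Multiply by $\chi(t)/(t(4-t^2))$ and integrate. The first term on the right becomes an odd function, and $\int_{-2}^2|g_\rho(t+i\eta)|\,dt=O(\log(1/\eta))$. So
$$\limsup_{\eta\to0}\int\chi(t)\re g_\rho(t+i\eta)\,dt\le0.$$
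The same integral with \eqref{WACH} in place of $g_\rho$ tends to $0$. We may therefore replace $g_\rho$ by $g_\mu-g_{w_p}$ in this inequality. The real part of this difference is odd in $t$, so we may also replace $\chi(t)$ by $\kappa(t-t_0)$. The integral then equals $\re\int h(s)(t_0+i\eta-s)^{-1}ds$. Letting $\eta\to0$ and integrating by parts, we find
\begin{equation}\label{HALF}
\mathrm{p.v.}\!\int\frac{\Delta(t_0)-\Delta(s)}{(t_0-s)^2}\,ds=\mathrm{p.v.}\!\int\frac{h(s)}{t_0-s}\,ds\le0.
\end{equation}

Suppose that the maximum of $\Delta$ on $[0,\infty)$ is positive, and is attained at $t_0$. Since $\Delta$ is odd, the first integral in \eqref{HALF} equals
$$\int_0^\infty\Big[\big(\Delta(t_0)-\Delta(s)\big)\Big(\frac1{(t_0-s)^2}-\frac1{(t_0+s)^2}\Big)+\frac{2\Delta(t_0)}{(t_0+s)^2}\Big]ds,$$
which is positive. Hence $t_0\ge b-\delta$, and $\Delta(t_0)=-\int_{t_0}^\infty h\le w_p([b-2\delta,b])$. In all cases $\Delta\le w_p([b-2\delta,b])$ on $[0,\infty)$. Consequently
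\begin{align*}
\mu([-t,t])&\le(\kappa*\mu)([-t-\delta,t+\delta])\\
&\le w_p([-t-2\delta,t+2\delta])+2w_p([b-2\delta,b]).
\end{align*}
As $w_p$ has no atom, the result follows by letting $\delta\to0$.
\end{proof}

For $u\in[0,1]$, define the angle $\vartheta=\vartheta_p(u)\in[\arccos(b/2),\pi/2]$ by
$$w_p([-2\cos\vartheta,2\cos\vartheta])=1-u.$$
These are the quantiles of the principal angles between two random subspaces. The function $\vartheta_p(u)$ is continuous on $(0,1/2]\times[0,1]$, and $\vartheta_{1/2}(u)=\pi u/2$.

\section{Universal bounds}

\begin{theorem}\label{THM1}
Let $\eps>0$. There are constants $C$ and $c>0$, depending only on $\eps$, such that:
\begin{itemize}
\item[(i)] For every $n$, every code $\Code\subset\U_n(\C)$ with $|\Code|\ge C^n$ contains two distinct words $x,y$ satisfying \eqref{MAIN}.
\item[(ii)] With probability tending to $1$ as $n\to\infty$, a code of $\lfloor e^{cn^2}\rfloor$ independent Haar matrices satisfies $|\sigma_k(x-y)-2\sin(\pi k/2n)|\le\eps$ for all distinct words $x,y$ and all $k$.
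\end{itemize}
\end{theorem}

\begin{theorem}\label{THM2}
Let $\eps>0$.
\begin{itemize}
\item[(i)] There is $C$, depending only on $\eps$, such that for $1\le M\le T/2$ every set of at least $C^T$ subspaces of dimension $M$ in $\C^T$ contains two distinct subspaces with
$$\theta_k\le\vartheta_{M/T}(k/M)+\eps\qquad\text{for all }k=1,\dots,M.$$
\item[(ii)] Let $T\to\infty$ and $M/T\to p\in(0,1/2]$, with $M\le T/2$. There is $c>0$ such that, with probability tending to $1$, all pairs among $\lfloor e^{cT^2}\rfloor$ independent uniform subspaces satisfy $|\theta_k-\vartheta_p(k/M)|\le\eps$ for all $k\ge\eps M$.
\end{itemize}
\end{theorem}

The third result concerns general constraints, in the spirit of the $S$-codes of \cite{CD}. For $x,y\in\U_n(\C)$ let $\beta_{x,y}=\frac1n\sum_k\delta_{\sigma_k(x-y)}$. Let $\D$ be a non-empty weakly closed set of probability measures on $[0,2]$. Denote by $N(n,\D,\eps)$ the supremum of the cardinalities of the codes in $\U_n(\C)$ such that $W(\beta_{x,y},\D)\le\eps$ for all distinct words $x,y$.

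\begin{theorem}\label{THM3}
For every such $\D$, exactly one of the following holds:
\begin{itemize}
\item[(a)] there are $\eps>0$ and $C$ such that $N(n,\D,\eps)\le C^n$ for all $n$;
\item[(b)] for every $\eps>0$ there is $c>0$ such that $N(n,\D,\eps)\ge e^{cn^2}$ for all large $n$.
\end{itemize}
\end{theorem}

The upper bounds come from Sections 2 and 3. The existence statements use the following standard random coding argument.

\begin{lemma}\label{RAND}
Consider a sequence of maps $u\mapsto S(u)$ from $\U_\ell(\C)$ to the Hermitian contractions of size $T$, with $\ell\to\infty$ and $\|S(u)-S(v)\|\le2\sqrt{T/\ell}\,\|u-v\|$. Assume that for independent Haar matrices $u,u'$ the mean of $\rho_{S(u),S(u')}$ converges weakly to $\rho$. Then for every $\eps>0$ there is $c>0$ such that, with probability tending to $1$, independent Haar matrices $u_i$, $1\le i\le e^{c\ell^2}$, satisfy $W(\rho_{S(u_i),S(u_j)},\rho)\le\eps$ for all $i\ne j$.
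\end{lemma}

\begin{proof}
By \cite[Corollary 17]{MM}, a $\Lambda$-Lipschitz function of two independent Haar matrices of size $\ell$ deviates from its mean by at least $t$ with probability at most $2\exp(-\ell t^2/(12\Lambda^2))$. Let $f$ be $1$-Lipschitz. By the Hoffman--Wielandt inequality, $\tau f(S(u)+S(u'))$ is $\sqrt{8/\ell}$-Lipschitz in $(u,u')$, so the bound becomes $2\exp(-\ell^2t^2/96)$. Modulo constants, the $1$-Lipschitz functions on $[-2,2]$ have a finite $\eps/4$-net for the uniform norm. Take $t=\eps/4$ and apply the union bound to this net and to all pairs $i\ne j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM2}]
Suppose that (i) is false. Then there is a sequence of finite sets $\Code$ with $T^{-1}\log|\Code|\to\infty$ in which every pair violates the conclusion. Theorem \ref{FREE} gives in each of them a pair $S\ne S'$ and a measure $\nu$ with $W(\rho_{S,S'},\rho_\nu)\to0$. For this pair choose $k$ with $\theta_k>\vartheta_{M/T}(k/M)+\eps$.

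Along a subsequence, $M/T\to p$, $k/M\to u$, and the measures $\mu$ of \eqref{DEC} converge to a symmetric measure, again denoted by $\mu$. We have $p>0$, because $\theta_k\le\pi/2$ while $\vartheta_p(0)\to\pi/2$ as $p\to0$. The free laws converge to $(1-2p)\delta_{-2}+2p\mu$. By Proposition \ref{POS} this limit satisfies \eqref{INEQ}, so Theorem \ref{DOM} applies.

Let $\theta=\vartheta_p(u)+\eps$, which is at most $\pi/2$. The angles $\theta_k,\dots,\theta_M$ all exceed $\theta-o(1)$. Hence
$$1-u\le\mu([-2\cos\theta,2\cos\theta])\le w_p([-2\cos\theta,2\cos\theta])<1-u,$$
where the last step uses that the density of $w_p$ is positive on $(-b,b)$. This is a contradiction.

For (ii), apply Lemma \ref{RAND} with $\ell=T$ and $S(u)=uS_0u^*$, where $S_0$ is the reflection of a fixed subspace. The distribution of the angles of every pair is then as close as we wish to the limit law. The distribution function of this law is continuous, and increases strictly from $0$ to $1$ on $[\vartheta_p(0),\pi/2]$. So weak convergence of measures on $[0,\pi/2]$ to it implies uniform convergence of the quantiles on $[\eps,1]$.
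\end{proof}

\begin{proof}[Proof of Theorem \ref{THM1}]
Part (i) is Theorem \ref{THM2}(i) for graphs, with $\eps/2$ in place of $\eps$. For (ii), apply Lemma \ref{RAND} to $u\mapsto S_u$, with $\ell=n$ and $T=2n$. The matrix $u^*u'$ is Haar distributed, so its mean eigenvalue distribution is uniform on the circle, and the mean of $\rho_{S_u,S_{u'}}$ is $w_{1/2}$. The limit law of the angles is now uniform on the whole of $[0,\pi/2]$, so the quantiles converge uniformly on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM3}]
The two statements exclude each other. Assume that (a) fails. For every $i$ there is then a code of more than $i^{n_i}$ words in some $\U_{n_i}(\C)$, all of whose pairs satisfy $W(\beta_{x,y},\D)\le1/i$.

For a probability measure $\beta$ on $[0,2]$, let $\tilde\beta$ be the law of $\pm\sqrt{4-\sigma^2}$, where $\sigma$ has law $\beta$ and the sign is uniform. The map $\beta\mapsto\tilde\beta$ is a homeomorphism onto the symmetric probability measures on $[-2,2]$, and $\tilde\beta_{x,y}=\rho_{S_x,S_y}$. By Theorem \ref{FREE} and compactness, there are $\beta\in\D$ and measures $\nu_i$ on the codes such that $\rho_{\nu_i}\to\tilde\beta$ along a subsequence.

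If $\beta=\delta_0$, subsets of a small ball prove (b). Otherwise it suffices to treat $\eps<W(\beta,\delta_0)$. Choose $\eps'>0$ such that $W(\tilde\beta',\tilde\beta)\le2\eps'$ implies $W(\beta',\beta)\le\eps$, and fix $i$ with $W(\rho_{\nu_i},\tilde\beta)\le\eps'$.

For large $n$ write $n=n_i\ell+r$ with $0\le r<n_i$. Split $I_\ell$ into diagonal projections $E_x$, indexed by the words of the $i$-th code, of ranks $\nu_i(x)\ell+O(1)$. For $u\in\U_\ell(\C)$ put
$$y(u)=\Big(\sum_x x\otimes uE_xu^*\Big)\oplus I_r\ \in\ \U_n(\C).$$
After a fixed permutation of the basis, $S_{y(u)}=(\sum_xS_x\otimes uE_xu^*)\oplus S_{I_r}$, and this map satisfies the Lipschitz condition of Lemma \ref{RAND}. By Voiculescu's theorem \cite{Vo}, for independent Haar matrices $u,u'$ the mean joint moments of $(uE_xu^*)_x$ and $(u'E_xu'^*)_x$ converge to those of two free partitions of unity with traces $\nu_i(x)$. So the mean of $\rho_{S_{y(u)},S_{y(u')}}$ converges to $\rho_{\nu_i}$.

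Lemma \ref{RAND} now gives $\lfloor e^{c\ell^2}\rfloor$ matrices $y_j$ such that $W(\beta_{y_j,y_{j'}},\beta)\le\eps$ for all $j\ne j'$. They are distinct because $\eps<W(\beta,\delta_0)$. Since $n_i$ is fixed, this proves (b).
\end{proof}

\section{Explicit values}

Consider a sequence of functions $f_n:[0,2]^n\to\R$. Call it \emph{monotone} if each $f_n$ is non-decreasing in each variable. Call it \emph{equicontinuous} if the $f_n$ have a common modulus of continuity for the supremum norm. The diversity of a code in $\U_n(\C)$ is the minimum of $f_n(\sigma_1,\dots,\sigma_n)$ over its pairs of distinct words. The two parts of Theorem \ref{THM1}, applied with arbitrarily small $\eps$, give the following.

\begin{corollary}\label{COR}
Let $N=N(n)$ satisfy $(\log N)/n\to\infty$ and $(\log N)/n^2\to0$. For every monotone equicontinuous sequence $(f_n)$, the largest diversity of a code of $N$ words in $\U_n(\C)$ is
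$$f_n\Big(2\sin\frac{\pi}{2n},\ 2\sin\frac{2\pi}{2n},\ \dots,\ 2\sin\frac{n\pi}{2n}\Big)+o(1).$$
With probability tending to $1$, a Haar random code attains this value, up to $o(1)$, for all such sequences simultaneously.
\end{corollary}

In the same way, Theorem \ref{THM2} treats Grassmann codes with $M/T\to p\in(0,1/2]$ and $T\ll\log N\ll T^2$. Random codes are asymptotically optimal there for every criterion $\frac1M\sum_kf(\theta_k)$ with $f$ continuous and non-decreasing. This includes the Chernoff criterion $f(\theta)=\log(1+\gamma\sin^2\theta)$.

Table 1 lists some limits given by Corollary \ref{COR}; they are elementary integrals. The middle column shows what follows from $\frac1n\sum\sigma_k^2\le2+o(1)$. This inequality is the first analytic bound of \cite{CD}, and it is all that a bound on the diversity sum can give at these rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
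\begin{tabular}{|c|c|c|}
\hline
Criterion & Bound from $d_\Sigma$ & Limit of the optimum\\
\hline
$d_\Sigma$ & $1/\sqrt2$ & $1/\sqrt2$\\
\hline
$d_\gamma$ & $\sqrt{1+2\gamma}$ & $\frac12(1+\sqrt{1+4\gamma})$\\
\hline
$\frac1n\sum_k\frac{\gamma\sigma_k^2}{1+\gamma\sigma_k^2}$ & $1-\frac1{1+2\gamma}$ & $1-\frac1{\sqrt{1+4\gamma}}$\\
\hline
$\frac1n\sum_k\sigma_k$ & $\sqrt2$ & $4/\pi$\\
\hline
$\sigma_{\lceil un\rceil}$ & $\min\big(2,\sqrt{2/(1-u)}\big)$ & $2\sin(\pi u/2)$\\
\hline
\end{tabular}
\caption{Rates $1\ll R\ll n$, with $\gamma>0$ and $0<u<1$ fixed.}
\end{table}

The diversity product is not covered by the corollary. However $2d_\Pi\le d_\gamma/\sqrt\gamma$ for every $\gamma$. Letting $\gamma$ grow shows that, in the same range of rates, the diversity product is at most $1/2+o(1)$, while the optimal diversity sum tends to $1/\sqrt2$.

Neither assumption on the rate can be omitted. At the upper end, suppose that $\log N\ge cn^2$. Rankin's bound \cite{Ra} for the sphere of $\R^{2n^2}$ gives a pair with $d_\Sigma^2\le e^{-c}/2+o(1)$, so the first line of the table fails.

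At the lower end, let $4$ divide $n$, and draw block diagonal codewords with $n/2$ independent Haar blocks in $\mathrm{SU}_2(\C)$. The difference of two blocks has one double singular value, namely the distance between two uniform points of the sphere $S^3$. It is at most $1$ with probability $\frac13-\frac{\sqrt3}{4\pi}<\frac15$. By Hoeffding's inequality a given pair has $\sigma_{n/4}\le1$ with probability at most $e^{-n/400}$. Hence some code of $\lfloor e^{n/800}\rfloor$ words has $\sigma_{n/4}>1$ for all pairs, whereas $2\sin(\pi/8)<0.77$. For $\eps\le1/5$, the threshold $C^n$ of Theorem \ref{THM1} therefore cannot be replaced by $e^{o(n)}$.

\section{Conclusions}

Once the rate exceeds a constant depending only on $\eps$, every unitary or Grassmann code contains a pair which is, angle by angle and up to $\eps$, no better than a random pair in high dimension. For unitary codes of rate $1\ll R\ll n$, this gives the asymptotic solution of the packing problem for every monotone equicontinuous diversity function. The constant $C$ comes from compactness arguments, and we have not determined its dependence on $\eps$. The exact optimum at a fixed rate, or at a rate proportional to $n$, is not settled here.

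\end{document}
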